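# SHARP COMPLEXITY BOUNDS FOR TWO EQUILIBRIUM PROBLEMS WITHOUT THE LIPSCHITZ-TYPE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh and Hien proposed a linesearch method for finding a common solution of a monotone equilibrium problem and a pseudomonotone one, whose bifunction $f$ need not satisfy the Lipschitz-type condition. Suppose that $f$ is Lipschitz continuous in each variable. We show that the method, with one misprint corrected, meets its stopping test to accuracy $\epsilon$ in $O(\epsilon^{-6})$ iterations, and that no method has a smaller dimension-free exponent. The lower bound applies to randomized methods that learn a whole function $f(x,\cdot)$ at each query. It holds even when both problems are monotone and the first is known in advance. In contrast, one monotone problem requires at most $\epsilon^{-2}$ queries, up to logarithmic factors. For approximate Ky Fan inequalities with Lipschitz monotone bifunctions on a bounded set, the optimal dimension-free exponents are $2$ for one problem and $4$ for two.

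2020 *Mathematics Subject Classification.* 65K15, 90C33, 90C60.

*Key words and phrases.* equilibrium problems, monotone, pseudomonotone, linesearch, oracle complexity, lower bound.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $F,f:C\times C\to\mathbb R$ vanish on the diagonal. Following Blum and Oettli [4], we write
$$Sol(f,C)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\},$$
and similarly for $F$. This paper concerns the cost of solving approximately the problem
$$\text{Find } x^*\in Sol(F,C)\cap Sol(f,C).\tag{1.1}$$

Three properties of a bifunction will be used. We say that $f$ is

- *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;
- *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;
- of *Lipschitz type* (see [11]) if there are $c_1,c_2>0$ with
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2\quad\forall x,y,z\in C.$$

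The last property is a second-order condition and does not follow from ordinary Lipschitz continuity.

Anh and Hien in [3] gave two methods for (1.1) with $F$ monotone and $f$ pseudomonotone. The first alternates a resolvent step for $F$ with an extragradient step for $f$, and requires the Lipschitz-type condition. Without the viscosity term, its basic estimate [3, Lemma 2.3] yields residuals at most $\epsilon$ within $O(\epsilon^{-2})$ iterations. The second method avoids the condition by an Armijo linesearch and a projection onto a separating half-space. This technique was developed by Konnov in [10], Solodov and Svaiter in [15], and Tran, Muu and Nguyen in [16]; see also [2]. No rate is given in [3], so the cost of dropping the condition is left open.

Sharp bounds are known for related problems given by operators. Ouyang and Xu in [13] treated bilinear saddle problems, Diakonikolas in [8] treated Lipschitz monotone inclusions, and Park and Ryu in [14] found the exact complexity of nonexpansive fixed point problems. Higher-order oracles were recently studied in [9, 19], and extragradient methods with a linesearch for Hölder operators in [18].

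The standard hard examples do not answer the present question. A variational inequality with a Lipschitz operator is of Lipschitz type, so it cannot give an exponent above $2$. The nonsmooth functions $g$ of Nemirovski and Yudin [12] give bifunctions $f(x,y)=g(y)-g(x)$, which a single function $f(x,\cdot)$ reveals completely. Methods for equilibrium problems solve convex programs involving $f(x,\cdot)$, so a lower bound for them must allow this information.

We prove such a lower bound, and it matches the rate of the linesearch method. For bifunctions that are Lipschitz in each variable, the dimension-free exponents of $1/\epsilon$ are as follows.

| Criterion | One monotone problem (up to logarithms) | Problem (1.1) |
|---|---|---|
| Stopping test (2.2) of the linesearch method | at most $2$ | exactly $6$ |
| $F(x,\cdot)\ge-\epsilon$ and $f(x,\cdot)\ge-\epsilon$, with $C$ bounded | exactly $2$ | exactly $4$ |

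The lower bounds hold for randomized methods and monotone $f$, with $Sol(F,C)$ the intersection of $C$ with a known hyperplane. If $f$ is only $\nu$-Hölder in its first variable, the exponent $6$ becomes $2+4/\nu$. To our knowledge these bounds are new. We also show that on generalized variational inequalities with Lipschitz data the linesearch method has exponent exactly $4$, so it is not optimal on that subclass.

## 2. Preliminaries

We write $s_+=\max\{s,0\}$ and denote by $Pr_K$ the metric projection onto a nonempty closed convex set $K$. It satisfies
$$\|Pr_K(y)-p\|^2\le\|y-p\|^2-\|y-Pr_K(y)\|^2\quad\forall p\in K.\tag{2.1}$$

Fix $M,R>0$ and a starting point $x^0\in C$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and concave, with $\omega(0)=0$ and $\omega(t)\ge Mt$. Such a function is subadditive and is an increasing bijection. We call $\omega(t)=Mt$ the *Lipschitz case*. Our assumptions are:

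$(A_1)$ $F$ is monotone, each $F(x,\cdot)$ is convex and lower semicontinuous, and $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$ for all $x,y,z\in C$;

$(A_2)$ $f$ is pseudomonotone and each $f(x,\cdot)$ is convex;

$(A_3)$ $|f(x,y)-f(x',y')|\le\omega(\|x-x'\|)+M\|y-y'\|$ for all $x,x',y,y'\in C$;

$(A_4)$ problem (1.1) has a solution $x^*$ with $\|x^0-x^*\|\le R$.

Each $f(x,\cdot)$ extends to an $M$-Lipschitz convex function on $\mathcal H$. It therefore has a subgradient of norm at most $M$ at every point of $C$. Subgradients are always chosen with this bound.

Fix $\beta,\lambda>0$. For $x\in C$, let $T_\beta(x)$ be the point $y\in C$ satisfying
$$F(y,w)+\tfrac1\beta\langle w-y,y-x\rangle\ge0\quad\forall w\in C.$$
For $y\in C$, put
$$S(y)=\operatorname{argmin}\{\lambda f(y,z)+\tfrac12\|z-y\|^2:z\in C\},\qquad r(y)=y-S(y).$$
Algorithm 2.2 of [3] stops when $y=T_\beta(x)$ satisfies $y=x$ and $r(y)=0$. Accordingly, we call $x\in C$ an *$\epsilon$-solution* if
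$$\|x-y\|\le\epsilon\quad\text{and}\quad\|r(y)\|\le\epsilon,\qquad\text{where }y=T_\beta(x).\tag{2.2}$$
With this test and constant $\beta,\lambda$, the method reads as follows.

**Algorithm 2.1.** *Step 0.* Take $\gamma\in(0,1)$, $0<\sigma\le\frac1{2\lambda}$ and $0\le\alpha_k\le\bar\alpha<1$. Put $k=0$.

*Step 1.* Compute $y^k=T_\beta(x^k)$, $z^k=S(y^k)$ and $r^k=y^k-z^k$. If $x^k$ satisfies (2.2), stop. If $r^k=0$, put $w^k=y^k$ and go to Step 3.

*Step 2.* Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with
$$f(y^k-tr^k,z^k)\le-\sigma\|r^k\|^2.\tag{2.3}$$
Put $\bar z^k=y^k-t_kr^k$, take $v^k\in\partial f(\bar z^k,\cdot)(\bar z^k)$, and set
$$H_k=\{x:\langle v^k,x-\bar z^k\rangle\le0\},\qquad w^k=Pr_{C\cap H_k}(y^k).$$

*Step 3.* Put $x^{k+1}=\alpha_kx^k+(1-\alpha_k)w^k$, increase $k$ by one, and go to Step 1.

**Remark 2.2.** The displayed algorithm in [3] projects $x^k$ in Step 2, whereas the proofs there project $y^k$. We follow the proofs, both on this point and in the normalization of $\sigma$.

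The correction is necessary. Take $C=\mathbb R^2$, $F(x,y)=y_1^2-x_1^2$, $f(x,y)=y_2^2-x_2^2$, $x^0=(1,1)$, $\lambda=1$ and $\sigma=1/4$. Whenever $x_2^k>0$, we have $r^k\ne0$ and $H_k=\{x:x_2\le\bar z^k_2\}$ with $\bar z_2^k>0$. Projecting $x^k$ thus keeps $x^k_1=1$ and $x_2^k>0$ forever, although the only common solution is $0$.

Next we specify the methods covered by our lower bounds. A *method* knows $C$, $F$, $x^0$, $\omega$ and all the constants. At each query it chooses $x\in C$ and receives the entire function $f(x,\cdot)$, which we call a *section*. It may randomize and perform arbitrary computations between queries. Finally it outputs a point of $C$.

One section provides all values and subgradients of $f(x,\cdot)$, and the solutions of all convex programs built from it. Both algorithms of [3] are therefore methods in this sense. The resolvent of $f$, which is itself an equilibrium problem, is not supplied.

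We shall use two lemmas.

**Lemma 2.3** (see [6]). *Under $(A_1)$, the point $y=T_\beta(x)$ exists and is unique, and*
$$\|y-p\|^2+\|x-y\|^2\le\|x-p\|^2\quad\forall p\in Sol(F,C).$$

**Lemma 2.4.** *Assume $(A_2)$ and $(A_3)$, and let $y\in C$.*

(a) *The point $z=S(y)$ satisfies*
$$\lambda\big(f(y,w)-f(y,z)\big)\ge\langle r(y),w-z\rangle\quad\forall w\in C.$$
*In particular, $\lambda f(y,z)\le-\|r(y)\|^2$ and $\|r(y)\|\le\lambda M$.*

(b) *Let $p\in Sol(f,C)$, $z\in C$, $0<t<1$ and $\bar z=y+t(z-y)$. Suppose that $f(\bar z,z)\le-c<0$. Let $v\in\partial f(\bar z,\cdot)(\bar z)$, and let $w$ be the projection of $y$ onto $K=\{x\in C:\langle v,x-\bar z\rangle\le0\}$. Then*
$$\|w-p\|^2\le\|y-p\|^2-(tc/M)^2.$$

*Proof.* Part (a) is the optimality condition for $S(y)$, followed by the choice $w=y$.

In (b), pseudomonotonicity gives $\langle v,p-\bar z\rangle\le f(\bar z,p)\le0$, so $p\in K$. Moreover,
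$$\langle v,y-w\rangle\ge\langle v,y-\bar z\rangle=\tfrac t{1-t}\langle v,\bar z-z\rangle\ge-\tfrac t{1-t}f(\bar z,z)\ge tc.$$
Hence $\|y-w\|\ge tc/M$, and (2.1) applies. $\square$

## 3. Complexity theorems

The upper bound is a quantitative form of [3, Lemma 3.4].

**Theorem 3.1.** *Assume $(A_1)$–$(A_4)$, and put $\delta=\omega^{-1}(\epsilon^2/(2\lambda))$. Then Algorithm 2.1 stops at an index*
$$k\le\frac{R^2}{(1-\bar\alpha)\epsilon^2}\max\Big\{1,\Big(\frac M{\sigma\gamma\delta}\Big)^2\Big\}.\tag{3.1}$$

*Proof.* By Lemma 2.4(a) and $(A_3)$,
$$f(y^k-tr^k,z^k)\le-\|r^k\|^2/\lambda+\omega(t\|r^k\|),\qquad0\le t\le1.$$
Thus the linesearch terminates whenever $r^k\neq0$. It never accepts $t=1$, since $f(z^k,z^k)=0$.

Suppose that $\|r^k\|>\epsilon$. Then (2.3) holds whenever $t\|r^k\|\le\delta$. The trial $t_k/\gamma$ was rejected, so $t_k\|r^k\|>\gamma\delta$. Lemma 2.4(b) gives
$$\|w^k-x^*\|^2\le\|y^k-x^*\|^2-(\sigma\gamma\delta\epsilon/M)^2.$$
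If $\|r^k\|\le\epsilon$ and the algorithm does not stop, then $\|x^k-y^k\|>\epsilon$, and still $\|w^k-x^*\|\le\|y^k-x^*\|$.

By Lemma 2.3 and convexity of the squared norm, every completed iteration therefore decreases $\|x^k-x^*\|^2$ by at least
$$(1-\bar\alpha)\,\epsilon^2\min\{1,(\sigma\gamma\delta/M)^2\}.$$
This proves (3.1). $\square$

**Remark 3.2.** The proof allows us to put $w^k=y^k$ whenever $\|r^k\|\le\epsilon$. For fixed $\gamma$, each iteration then uses $O(\log(2+\lambda M/\delta))$ sections, without knowledge of $\omega$. If $\omega$ is known, we may also replace the linesearch by $t_k=\delta/\|r^k\|$. This variant uses two sections per iteration and satisfies (3.1) with $\gamma=1$.

We now state the main result.

**Theorem 3.3.** *Put $\delta=\omega^{-1}(8\epsilon^2/\lambda)$, and suppose that*
$$0<\epsilon<\min\{\lambda M/84,\ \beta M,\ R/2\},\qquad\delta\le R/16.$$
*There are a compact convex set $C$ in a Euclidean space, a point $x^0\in C$ and a bifunction $F$ satisfying $(A_1)$ with the following property. For every randomized method using at most*
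$$\Big(\frac{\lambda MR}{672\,\epsilon\,\delta}\Big)^2\tag{3.2}$$
*sections, there is a monotone $f$ satisfying $(A_2)$–$(A_4)$ for which the output is an $\epsilon$-solution with probability at most $1/10$. The dimension is polynomial in (3.2).*

We derive the theorem from a construction with two free parameters, a slope $\kappa$ and a width $\delta$. Given
$$0<\kappa\le M/42,\qquad0<\delta\le R/16,\tag{3.3}$$
put
$$\eta=\frac{42\kappa\delta}M,\qquad n=\Big\lfloor\frac{R^2}{16\eta^2}\Big\rfloor,\qquad d=n+320n^5.$$
Then $\eta\le\delta$, $n\ge16$ and $n\ge R^2/(32\eta^2)$. Write points of $\mathbb R^{1+d}$ as $x=(x_0,x_1,\dots,x_d)$. Take the origin as the starting point, and set
$$C=[-R,R]\times\{\xi\in\mathbb R^d_+:\|\xi\|\le R\},\qquad F(x,y)=M(|y_0|-|x_0|).\tag{3.4}$$

**Lemma 3.4.** *Assume (3.3) and (3.4). For every randomized method using at most $(MR/(336\kappa\delta))^2$ sections, there is a monotone $f$ satisfying $(A_2)$–$(A_4)$ for which the following holds with probability at least $9/10$. Every $x\in C$ that agrees with the output in the coordinates $1,\dots,d$ has these properties:*

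(a) $\min_{y\in C}f(x,y)\le-2\kappa\delta$.

(b) *If $|x_0|<\delta$, then $f(x,y)=p(y_1,\dots,y_d)+e(y_0)$, where $p$ and $e$ are convex and*
$$e(y_0)\ge\kappa(y_0-x_0),$$
*with equality whenever $\kappa(x_0-y_0)\le\frac12\omega(\delta-|x_0|)$.*

The construction has two terms. The first is a chain of $n$ hidden coordinates, of which each section discloses at most one more. The second turns an unfinished chain into a long descent in the coordinate $x_0$.

Chains with small offsets go back to [12], shift operators give the hard examples of [14], and our comparison with a simulated run is of the kind used in [17]. Here the shift is composed with running minima. This makes the bifunction Lipschitz in both variables, uniformly in $n$, while whole sections still hide the rest of the chain.

For an injection $\pi:\{1,\dots,n\}\to\{1,\dots,d\}$ and $x\in C$, define
$$u_0(x)=4,\qquad u_i(x)=\min\Big\{u_{i-1}(x),\ \frac{x_{\pi(i)}}\eta+\frac in\Big\}\quad(1\le i\le n),$$
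$$a(x)=4-u_n(x),\qquad\tau(x)=\frac{x_0}\delta+a(x),$$
$$b(x)=\min\Big\{(\delta-|x_0|)_+,\ \Big(\sum_{i=1}^n(\eta-x_{\pi(i)})_+^2\Big)^{1/2}\Big\}.$$
The functions $u_i$ are concave and $(1/\eta)$-Lipschitz, and $4=u_0\ge u_1\ge\dots\ge u_n\ge0$. The function $b$ is $1$-Lipschitz.

For $\tau\in\mathbb R$ and $h\in[0,1]$, let
$$\Delta(\tau,h)=\max_{0\le s\le1}\big(s\tau-\tfrac12s^2\big)-\big(h\tau-\tfrac12h^2\big).$$
The maximum is attained at $h_\tau=Pr_{[0,1]}(\tau)$. The function $\Delta(\cdot,h)$ has derivative $h_\tau-h$, so it is $1$-Lipschitz. Strong concavity gives
$$\Delta(\tau,h_\tau)=0,\qquad\Delta(\tau,h)\ge\tfrac12(h-h_\tau)^2.\tag{3.5}$$
Finally, define
$$P(x,y)=\sum_{i=1}^n\big(u_{i-1}(x)-u_i(x)\big)\big(u_i(x)-u_i(y)\big),$$
$$E(x,y_0)=\max_{0\le h\le1}\Big\{\kappa h(y_0-x_0)-2\kappa\delta\,\Delta(\tau(x),h)-\tfrac12(1-h)\,\omega(b(x))\Big\},$$
$$f_\pi(x,y)=\kappa\delta\,P(x,y)+E(x,y_0).$$

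We prove Lemma 3.4 in five steps.

**Step 1.** *Each $f_\pi(x,\cdot)$ is convex, $f_\pi(x,x)=0$, and $(A_4)$ holds.*

*Proof of Step 1.* The weights $u_{i-1}(x)-u_i(x)$ are nonnegative and the $u_i$ are concave, so $P(x,\cdot)$ is convex. The function $E(x,\cdot)$ is a maximum of affine functions.

If $b(x)>0$, then $|x_0|<\delta$ and $x_{\pi(i)}<\eta$ for some $i$. It follows that $a(x)>2$ and $\tau(x)>1$. Hence
$$b(x)>0\quad\Longrightarrow\quad h_{\tau(x)}=1.\tag{3.6}$$
In $E(x,x_0)$ the expression in braces is nonpositive. By (3.5) and (3.6), it vanishes at $h=h_{\tau(x)}$. Thus $E(x,x_0)=0$ and $f_\pi(x,x)=0$.

Let $x^*$ have the value $4\eta$ in the coordinates $\pi(1),\dots,\pi(n)$ and $0$ elsewhere. Then $\|x^*\|=4\eta\sqrt n\le R$ and $x^*\in Sol(F,C)$. All $u_i(x^*)$ equal $4$, so $P(x^*,\cdot)=0$. Also $\tau(x^*)=b(x^*)=0$, and the choice $h=0$ gives $E(x^*,\cdot)\ge0$. Therefore $x^*\in Sol(f_\pi,C)$.

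**Step 2.** *The bifunction $f_\pi$ is monotone.*

*Proof of Step 2.* Put $g_i=u_i(x)-u_i(y)$, so that $g_0=0$. Then
$$
\begin{aligned}
P(x,y)+P(y,x)&=\sum_{i=1}^n(g_{i-1}-g_i)g_i\\
&=-\tfrac12g_n^2-\tfrac12\sum_{i=1}^n(g_i-g_{i-1})^2\le-\tfrac12\big(a(x)-a(y)\big)^2.
\end{aligned}\tag{3.7}
$$
Let $h$ and $h'$ attain the maxima in $E(x,y_0)$ and $E(y,x_0)$, and write $\tau=\tau(x)$, $\tau'=\tau(y)$. We have
$$(y_0-x_0)/\delta=\tau'-\tau+a(x)-a(y)$$
and
$$(h-h')(\tau'-\tau)=\Delta(\tau,h)+\Delta(\tau',h')-\Delta(\tau',h)-\Delta(\tau,h').$$
By (3.5), $\Delta(s,h)+\Delta(s,h')\ge\frac14(h-h')^2$ for every $s\in\mathbb R$. Discarding the nonpositive terms containing $\omega$, we obtain
$$
\begin{aligned}
\frac{E(x,y_0)+E(y,x_0)}{\kappa\delta}
&\le(h-h')\big(a(x)-a(y)\big)-\Delta(\tau,h)-\Delta(\tau,h')-\Delta(\tau',h)-\Delta(\tau',h')\\
&\le(h-h')\big(a(x)-a(y)\big)-\tfrac12(h-h')^2\\
&\le\tfrac12\big(a(x)-a(y)\big)^2.
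\end{aligned}
$$
Adding (3.7) proves the claim.

**Step 3.** *The bifunction $f_\pi$ satisfies $(A_3)$.*

*Proof of Step 3.* Recall that $\kappa\le\kappa\delta/\eta=M/42$. The weights in $P$ sum to at most $4$. Hence $f_\pi(x,\cdot)$ has Lipschitz constant at most $4\kappa\delta/\eta+\kappa\le M$.

For the first variable, put $t=\|x-x'\|$, $g_i=u_i(x)-u_i(x')$ and $q_i=u_i(x')-u_i(y)$. Since $g_0=0$, summation by parts gives
$$
\begin{aligned}
P(x,y)-P(x',y)&=\sum_{i=1}^n\big(u_{i-1}(x)-u_i(x)\big)g_i+\sum_{i=1}^n(g_{i-1}-g_i)q_i\\
&=\sum_{i=1}^n\big(u_{i-1}(x)-u_i(x)\big)g_i+\sum_{i=1}^{n-1}g_i(q_{i+1}-q_i)-g_nq_n.
\end{aligned}
$$
Here $|g_i|\le t/\eta$. The sequence $(q_i)$ is a difference of two nonincreasing sequences in $[0,4]$, so $\sum|q_{i+1}-q_i|\le8$ and $|q_n|\le4$. Therefore $|P(x,y)-P(x',y)|\le16t/\eta$.

Comparing the expressions in $E$ for each fixed $h$, and using subadditivity of $\omega$, we get
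$$|E(x,y_0)-E(x',y_0)|\le\kappa t+2\kappa\delta\Big(\frac t\delta+\frac t\eta\Big)+\frac{\omega(t)}2\le\frac{5Mt}{42}+\frac{\omega(t)}2.$$
Altogether,
$$|f_\pi(x,y)-f_\pi(x',y)|\le\tfrac{21}{42}Mt+\tfrac12\omega(t)\le\omega(t).$$

For $1\le j\le n/2+1$, call $x\in C$ *$j$-small* if $x_{\pi(i)}\le\eta/n$ for all $i\ge j$. Let $f^j_\pi(x,\cdot)$ be obtained from the formula for $f_\pi(x,\cdot)$ by three changes: end the sum in $P$ at $i=j$, replace $a(x)$ by $4-u_j(x)$, and replace $b(x)$ by $(\delta-|x_0|)_+$. This function depends on $\pi$ only through $\pi(1),\dots,\pi(j)$.

**Step 4.** *If $x$ is $j$-small, then $f_\pi(x,\cdot)=f_\pi^j(x,\cdot)$, and $x$ has the properties* (a) *and* (b).

*Proof of Step 4.* For $i>j$ we have
$$u_j(x)\le\frac{j+1}n\le\frac{x_{\pi(i)}}\eta+\frac in.$$
Hence $u_i(x)=u_j(x)$ for $i\ge j$, and the weights in $P(x,\cdot)$ vanish for $i>j$.

At least $n/2$ of the numbers $x_{\pi(i)}$ are at most $\eta/2$. The second entry in the definition of $b(x)$ is therefore at least
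$$\frac\eta2\sqrt{\frac n2}\ge\frac R{16}\ge\delta.$$
Thus $b(x)=(\delta-|x_0|)_+$, and the two sections coincide.

For (a), take $y=(x_0,x_1^*,\dots,x_d^*)$. Then $P(y,x)=0$, $a(y)=0$ and $E(x,y_0)=0$. Since $a(x)>2$, inequality (3.7) gives $f_\pi(x,y)\le-2\kappa\delta$.

For (b), take $p=\kappa\delta P(x,\cdot)$ and $e=E(x,\cdot)$. Now $b(x)=\delta-|x_0|>0$, so $\Delta(\tau(x),1)=0$ by (3.6). We have
$$e(y_0)-\kappa(y_0-x_0)=\max_{0\le h\le1}\Big\{(1-h)\big[\kappa(x_0-y_0)-\tfrac12\omega(b(x))\big]-2\kappa\delta\,\Delta(\tau(x),h)\Big\}.$$
The choice $h=1$ shows that this maximum is nonnegative. It equals zero when the square bracket is nonpositive.

**Step 5.** *Let $N=\lfloor(MR/(336\kappa\delta))^2\rfloor$. For some $\pi$, the output of the method on $f_\pi$ is $(N+1)$-small with probability at least $9/10$.*

*Proof of Step 5.* Note that $N\le R^2/(64\eta^2)\le n/2$. We may assume that the method makes exactly $N$ queries, and that it chooses the origin after any history on which it is undefined. Fix its random choices, and draw $\pi$ uniformly at random.

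Consider a simulated run in which the $j$-th query $q^j$ is answered by $f_\pi^j(q^j,\cdot)$. Let $q^{N+1}$ be the output. Then $q^j$ depends only on $\pi(1),\dots,\pi(j-1)$. Given these values, each $\pi(i)$ with $i\ge j$ is uniform on a set of at least $d-n$ indices.

At most $R^2n^2/\eta^2\le32n^3$ of the coordinates $q^j_1,\dots,q^j_d$ exceed $\eta/n$. By a union bound over at most $n^2$ pairs $(i,j)$, the probability that some $q^j$ is not $j$-small is at most
$$\frac{32n^5}{d-n}=\frac1{10}.$$
Outside this event, Step 4 and induction on $j$ show that the simulated run is the true run on $f_\pi$. Averaging over the random choices of the method gives an injection $\pi$ as claimed.

Being $j$-small does not depend on $x_0$, so Steps 1–5 prove Lemma 3.4. $\square$

*Proof of Theorem 3.3.* Apply Lemma 3.4 with $\kappa=2\epsilon/\lambda$ and the given $\delta$. Condition (3.3) holds, and the permitted number of sections is (3.2).

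Suppose that the conclusion of the lemma holds and that the output $x$ satisfies $\|x-T_\beta(x)\|\le\epsilon$. The map $T_\beta$ moves $x_0$ toward zero by $\min\{|x_0|,\beta M\}$ and leaves the other coordinates unchanged. Since $\epsilon<\beta M$, the point $y=T_\beta(x)$ has $y_0=0$.

Apply property (b) at $y$. Because $C$ is a product, the coordinate $S(y)_0$ minimizes $\lambda e(s)+s^2/2$ over $[-R,R]$. This function is bounded below by $\lambda\kappa s+s^2/2$, whose unique minimizer is $s=-2\epsilon\in[-R,R]$. The two functions agree at that point, because
$$2\epsilon\kappa=4\epsilon^2/\lambda=\tfrac12\omega(\delta).$$
Hence $S(y)_0=-2\epsilon$ and $\|r(y)\|\ge2\epsilon$. Thus $x$ is not an $\epsilon$-solution. $\square$

Let $N(\epsilon)$ be the least number of sections with which a randomized method finds an $\epsilon$-solution, with probability at least $1/2$, for all data satisfying $(A_1)$–$(A_4)$ in all dimensions. Theorem 3.3 and Remark 3.2, with $\sigma=1/(2\lambda)$ and $\bar\alpha=0$, give the following.

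**Corollary 3.5.** *Fix $M,R,\lambda,\beta$ and let $\epsilon\to0$.*

(a) *In the Lipschitz case, $N(\epsilon)=\Theta(\lambda^4M^4R^2\epsilon^{-6})$, with absolute implied constants.*

(b) *If $\omega(t)=Mt+Lt^\nu$ with $L>0$ and $0<\nu<1$, then $N(\epsilon)=\Theta(\epsilon^{-2-4/\nu})$.*

*Both statements remain true when $f$ is required to be monotone. In both cases Algorithm 2.1 stops within $O(N(\epsilon))$ iterations.*

No polynomial bound holds for all moduli. For example, the function $\omega^{-1}(s)=(s/M)e^{-1/s}$ is convex, increasing and at most $s/M$. It therefore defines an admissible $\omega$, for which (3.2) is exponential in $\epsilon^{-2}$.

## 4. Applications to Ky Fan and variational inequalities

The test (2.2) treats the two problems differently, since the second residual is measured at $T_\beta(x)$. We first consider a symmetric criterion. Call $x\in C$ an *$\epsilon$-equilibrium* of $f$ if it satisfies the approximate Ky Fan inequality
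$$f(x,y)\ge-\epsilon\quad\forall y\in C.$$
In Theorems 4.1 and 4.2, lower bounds refer to randomized methods with success probability at least $1/2$, for a suitable set $C$ of sufficiently high dimension. Their implied constants are absolute.

**Theorem 4.1.** *Let $\operatorname{diam}C\le D$ and $0<\epsilon\le MD/2016$. Suppose that $F$ and $f$ both satisfy $(A_2)$ and $(A_3)$ in the Lipschitz case, and have a common solution. Then $\Theta((MD/\epsilon)^4)$ sections are necessary and sufficient to find a common $\epsilon$-equilibrium. The lower bound holds with both bifunctions monotone and $F$ known.*

*Proof.* At the current point $x$, inspect both sections. If $x$ is not a common $\epsilon$-equilibrium, then one bifunction, say $f$, has $f(x,z)<-\epsilon$ for some $z\in C$. Put $t=\epsilon/(2MD)$ and $\bar z=x+t(z-x)$. Then $f(\bar z,z)\le-\epsilon/2$.

Replace $x$ by the projection in Lemma 2.4(b). The squared distance to a common solution decreases by at least $(\epsilon^2/(4M^2D))^2$. This can happen at most $16(MD/\epsilon)^4$ times, and each iteration uses three sections.

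For the lower bound, take $R=D/3$, so that the set (3.4) has diameter at most $D$. Apply Lemma 3.4 with $\kappa=4\epsilon/R$ and $\delta=8\epsilon/M$, which satisfy (3.3). Suppose that its conclusion holds and that the output $x$ is an $\epsilon$-equilibrium of $F$. Then $|x_0|\le\epsilon/M=\delta/8$. Let $y\in C$ be obtained from $x$ by subtracting $R/2$ from $x_0$. Since
$$\kappa R/2=2\epsilon\le\tfrac12M(\delta-|x_0|),$$
property (b) and $f(x,x)=0$ give $f(x,y)=-2\epsilon$. Hence $(M^2R^2/(10752\,\epsilon^2))^2$ sections do not suffice. $\square$

The next theorem shows that, for monotone bifunctions, the exponents $6$ and $4$ are caused by the presence of two problems. Its upper bounds adapt the recursive regularization of Allen-Zhu [1], which was used for nonsmooth convex functions in [7] and for saddle problems in [5].

**Theorem 4.2.** *Let $F=0$, and let $f$ be monotone and satisfy $(A_2)$–$(A_4)$ in the Lipschitz case.*

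(a) *For $0<\epsilon\le\lambda M$, an $\epsilon$-solution can be found with $O\big((\lambda M/\epsilon)^2\log^3(2+\lambda MR/\epsilon^2)\big)$ sections.*

(b) *If $\operatorname{diam}C\le D$, $R=D$ and $0<\epsilon\le MD/2016$, an $\epsilon$-equilibrium can be found with $O\big((MD/\epsilon)^2\log^3(MD/\epsilon)\big)$ sections, and $\Omega((MD/\epsilon)^2)$ sections are necessary.*

*Proof.* First let $c\in C$ and $\mu>0$. Let $p$ solve the equilibrium problem for
$$f(x,y)+\mu\langle x-c,y-x\rangle;\tag{4.1}$$
it exists by Lemma 2.3. Starting from $q^1=c$, put
$$g^i=v^i+\mu(q^i-c),\qquad q^{i+1}=Pr_C\big(q^i-g^i/(\mu i)\big),$$
where $v^i\in\partial f(q^i,\cdot)(q^i)$. Induction gives $\|q^i-c\|\le M/\mu$, so $\|g^i\|\le2M$. By monotonicity,
$$\langle g^i,q^i-p\rangle\ge f(p,q^i)+\mu\langle q^i-c,q^i-p\rangle\ge\mu\|q^i-p\|^2.$$
Therefore
$$\|q^{i+1}-p\|^2\le(1-2/i)\|q^i-p\|^2+4M^2/(\mu i)^2.$$
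Another induction shows that $K$ sections give
$$\|q^{K+1}-p\|\le2M/(\mu\sqrt K).\tag{4.2}$$

Now fix integers $J,K\ge1$. Put $f_0=f$, $p^0=x^*$ and, for $0\le j<J$,
$$\mu_j=\frac{2^{j+2}M}{R\sqrt K},\qquad f_{j+1}(x,y)=f_j(x,y)+\mu_j\langle x-x^j,y-x\rangle.$$
The bifunction $f_{j+1}$ has the form (4.1) with $\mu\ge\mu_j$ and $c\in C$. Let $p^{j+1}$ be its solution, and let $x^{j+1}$ be the approximation given by (4.2). Then $\|x^j-p^j\|\le2^{-j}R$ for all $j\le J$.

Lemma 2.3, applied to $f_j$, shows that $\|p^{j+1}-p^j\|$ and $\|p^{j+1}-x^j\|$ are both at most $2^{-j}R$. Hence $\|p^J-x^j\|\le2^{1-j}R$, and
$$\Big\|\sum_{j<J}\mu_j(p^J-x^j)\Big\|\le\theta:=\frac{8JM}{\sqrt K}.$$
It follows that $f(p^J,y)\ge-\theta\|y-p^J\|$ for all $y\in C$. If $\theta\le M$, then $(A_3)$ yields
$$f(x^J,y)\ge-\theta\|y-x^J\|-2^{1-J}MR\quad\forall y\in C.\tag{4.3}$$
The procedure uses $JK$ sections.

For (a), take $J=\max\{1,\lceil\log_2(4\lambda MR/\epsilon^2)\rceil\}$ and $K=\lceil(16J\lambda M/\epsilon)^2\rceil$. By (4.3) and Lemma 2.4(a),
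$$\|r(x^J)\|^2\le\tfrac\epsilon2\|r(x^J)\|+\tfrac{\epsilon^2}2,$$
so $\|r(x^J)\|\le\epsilon$. Since $T_\beta$ is the identity on $C$, this is (2.2).

For (b), take $J=\lceil\log_2(4MD/\epsilon)\rceil$ and $K=\lceil(16JMD/\epsilon)^2\rceil$ in (4.3). The lower bound is Lemma 3.4(a), with $D/3$ in place of $R$, $\kappa=M/42$ and $\delta=42\epsilon/M$. $\square$

Finally, consider the generalized variational inequalities of [3, Section 4], for which
$$f(x,y)=\langle G(x),y-x\rangle+\phi(y)-\phi(x)\tag{4.4}$$
with $\phi$ convex. If $G$ is Lipschitz, then $f$ is of Lipschitz type, and the extragradient method with a suitable step needs $O(\epsilon^{-2})$ iterations. The linesearch method does not recover this rate.

**Theorem 4.3.** *Assume $(A_1)$–$(A_4)$, and let $f$ have the form (4.4) with $G$ $L$-Lipschitz. For fixed constants and parameters, Algorithm 2.1 stops within $O(\epsilon^{-4})$ iterations as $\epsilon\to0$.*

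*Conversely, for every sufficiently small $\epsilon$ there is such a problem on $C=\mathbb R^3$, with $G=0$, $M=2$, $\omega(t)=2t$ and $R=1$, on which the algorithm needs more than $\lambda^2/(2048\epsilon^4)$ iterations.*

*Proof.* Let $z=S(y)$, $r=r(y)$ and $\bar z=y-tr$ with $0\le t\le1$. Lemma 2.4(a), with $w=\bar z$, gives
$$
\begin{aligned}
f(\bar z,z)&=f(y,z)-f(y,\bar z)+\langle G(\bar z)-G(y),z-\bar z\rangle\\
&\le-(1-t)(1-\lambda Lt)\|r\|^2/\lambda.
\end{aligned}
$$
Thus (2.3) holds for $t\le\bar t:=1/(2+2\lambda L)$. The proof of Theorem 3.1 now applies with $\bar t\epsilon$ in place of $\delta$, which gives the upper bound.

For the example, put $\kappa=4\epsilon/\lambda$. For small $\epsilon$ we can choose orthonormal vectors $p,q\in\mathbb R^3$ whose first coordinates are $p_1=16\epsilon^2/\lambda$ and $q_1=4\epsilon$. We may also assume that $\kappa\le1$, $p_1\le\lambda$ and $2p_1\le\beta$. Let
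$$\phi(x)=\langle p,x\rangle_++\kappa\langle q,x\rangle_+,\qquad F(x,y)=|y_2|+|y_3|-|x_2|-|x_3|,$$
and $x^0=(1,0,0)$. The origin is a common solution.

Suppose that $\rho=x_1^k\in[1/2,1]$ and $|x_2^k|,|x_3^k|\le\beta$. Then $y^k=(\rho,0,0)$. Since $\rho p_1\le\lambda$ and $\rho q_1\le\lambda\kappa$,
$$r^k=\rho(p_1p+q_1q),\qquad\|r^k\|\ge2\epsilon,$$
so the algorithm does not stop.

Because $t_k<1$, both $\langle p,\bar z^k\rangle$ and $\langle q,\bar z^k\rangle$ are positive. Hence $v^k=v:=p+\kappa q$, with $v_1=2p_1$ and $\|v\|\ge1$, and
$$w^k=y^k-t_k\rho v_1\,v/\|v\|^2.$$
Thus $\|w^k-y^k\|\le v_1\le\beta$ and $0\le\rho-w_1^k\le v_1^2$. Consequently, $|x_2^{k+1}|,|x_3^{k+1}|\le\beta$ and $\rho-v_1^2\le x_1^{k+1}\le\rho$.

By induction, the algorithm does not stop at any index $k\le1/(2v_1^2)=\lambda^2/(2048\epsilon^4)$. $\square$

**Remark 4.4.** The lower bounds for arbitrary methods use a dimension that grows as $\epsilon\to0$. We have not determined the complexity in fixed dimension, or that of a single pseudomonotone problem.
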